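# The Mézard–Parisi free energy of the Gaussian spin glass on all locally tree-like regular graphs of degree three or even degree

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the Ising spin glass with independent Gaussian couplings and no external field on locally tree-like $c$-regular graphs, where $c=3$ or $c\ge4$ is even. We prove that, at every temperature and along every such sequence of graphs, the free energy converges to the infimum of the Mézard–Parisi functional. The graphs are deterministic and no expansion is assumed. The ground state energy and the local law of couplings and spins also have limits that do not depend on the sequence.

The proof constructs, on the infinite tree, a stable solution of slightly perturbed cavity equations and transfers it to the given graph. A convexity property of the replica symmetry breaking expectation then identifies it with the equilibrium state.

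## 1. Introduction

The cavity solution of the Bethe lattice spin glass, due to Mézard and Parisi [14], rests on one geometric fact: the neighborhood of a typical vertex is a tree. Concetti [9] recast this solution in terms of a non-linear expectation, the replica symmetry breaking (RSB) expectation, which treats all numbers of RSB steps together. He left open whether the resulting variational problem gives the free energy of the random regular graph. Since its equations only see the tree, one may ask whether it gives the free energy of *every* locally tree-like regular graph.

The rigorous theory of the glassy phase has relied on averaging over a random graph. Interpolation gives a one-sided bound [11], and Coja-Oghlan and Perkins obtained a variational formula over a larger class of order parameters [8]. For diluted models with Poisson degrees, the Mézard–Parisi formula was recently proved by OpenAI [18] and by Panchenko [21].

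Less is known for prescribed graphs. The free energy is determined by the tree for ferromagnets [10], but not for antiferromagnets. Montanari and Ren [16] proved locality under a spectral condition, which for $\pm1$ couplings amounts to $\beta<1/(4\sqrt{c-1})$, inside the paramagnetic phase. At all temperatures, locality is known in the limit of infinite degree, where the Sherrington–Kirkpatrick (SK) value appears; see [3] and the references there. Here we treat fixed degree and all temperatures.

Let $G_N$ be a $c$-regular graph on $N$ vertices, with $N\to\infty$. The sequence is *locally tree-like* if, for every $r$, the ball of radius $r$ is a tree for all but $o(N)$ centers. With independent standard Gaussian couplings $J_{uv}$, set

$$H_N(\sigma)=\sum_{uv\in G_N}J_{uv}\sigma_u\sigma_v,\qquad Z_N=\sum_{\sigma\in\{-1,1\}^N}e^{\beta H_N(\sigma)}.$$

Let $p(\beta)$ be the infimum of the Mézard–Parisi functional, defined in (2.7) below.

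**Theorem 1.1.** *Let $c=3$, or let $c\ge4$ be even. For every locally tree-like sequence of $c$-regular graphs and every $\beta\ge0$:*

1. *$N^{-1}\log Z_N\to p(\beta)$ in $L^2$.*
2. *Draw $\sigma$ from the Gibbs measure. The joint law of couplings and spins in the ball of radius $r$ around a uniform vertex converges to a limit that depends only on $c$, $\beta$ and $r$.*
3. *$N^{-1}\max_\sigma H_N(\sigma)\to\lim_{\beta\to\infty}p(\beta)/\beta$ in $L^2$.*

The starting point is the change of measure attached to the RSB expectation in [9]. After a gauge transformation, its density is log-concave. We deduce that, on any finite graph, an approximate solution of the self-consistency equation is close to the equilibrium law (Theorem 6.1). Most of the work goes into constructing such a solution from the tree.

Several ingredients come from earlier work. Log-concavity of Gaussian disorder conditioned on a replica is used in [3], which credits earlier papers, and a related hierarchical argument appears in [6]. Our exclusion of jumps of the order parameter is a diluted analogue of the convexity arguments for the SK model in [13, 22]. Realizing a law on a tree through a strong solution of a stochastic differential equation is an idea of Nam, Sly and Zhang [17].

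Section 2 introduces the functional, and Section 3 gives its analytical properties. In Section 4 we study the variational problem and obtain a stable solution with finitely many steps. Section 5 realizes this solution on the infinite tree. In Section 6 we transfer it to $G_N$ and prove Theorem 1.1.

## 2. The replica symmetry breaking expectation

In this section we fix the notation and define the free energy functional. The case $\beta=0$ is trivial, so we fix $\beta>0$. We write $\gamma$ for the standard Gaussian measure, $D(\cdot\|\cdot)$ for relative entropy and $W_2$ for the quadratic Wasserstein distance.

### 2.1 Definition

A *grid* is a sequence $0=x_0<x_1<\dots<x_{K+1}=1$. It lists the values of a piecewise constant Parisi order parameter. Put $\zeta_k=x_{k+1}-x_k$.

Let $P$ be a probability with a filtration $\mathcal F_0\subset\dots\subset\mathcal F_{K+1}$. We call $k$ the *level*. A *claim* is a random variable $\Psi$ with all exponential moments. Its RSB expectation $\Sigma(\Psi)$ is defined by

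$$\phi_{K+1}=\Psi,\qquad \phi_{k-1}=\frac1{x_k}\log E\big[e^{x_k\phi_k}\,\big|\,\mathcal F_{k-1}\big],\qquad \Sigma(\Psi)=E\phi_0. \tag{2.1}$$

The *tilt* of $P$ by $\Psi$ is the probability $P^\Psi$ with

$$\frac{dP^\Psi}{dP}=\exp\sum_{k=1}^{K+1}x_k(\phi_k-\phi_{k-1})=\exp\Big(\Psi-\sum_{k=0}^K\zeta_k\phi_k\Big). \tag{2.2}$$

It agrees with $P$ on $\mathcal F_0$. The following properties follow by downward induction on $k$. The last is the iterated Gibbs principle of [9].

- **(P1)** $\Sigma_P(\Psi+\Psi')=\Sigma_P(\Psi)+\Sigma_{P^\Psi}(\Psi')$ and $(P^\Psi)^{\Psi'}=P^{\Psi+\Psi'}$. On a product of filtered spaces, a claim that depends on one factor tilts only that factor.
- **(P2)** The derivative of $\phi_k$ in the direction $\Psi'$ is $E^\Psi[\Psi'|\mathcal F_k]$.
- **(P3)** If $Q$ has finite relative entropy and positive density $\rho_j$ on each $\mathcal F_j$, then
$$\phi_k\ge E_Q\Big[\Psi-\sum_{j>k}\frac1{x_j}\log\frac{\rho_j}{\rho_{j-1}}\,\Big|\,\mathcal F_k\Big].$$

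Inserting a grid point and repeating the preceding $\sigma$-field changes nothing, so different grids can always be merged. We write $\mathcal F(t)=\mathcal F_k$ for $x_k\le t<x_{k+1}$.

### 2.2 Order parameters and their moments

A *trial* $\mu$ is a filtered space as above, together with a spin $\sigma=\pm1$. Its magnetization is $m=E[\sigma|\mathcal F_K]$. Its *messages* are $M_{K+1}=\sigma$ and $M_k=\mathrm{Law}(M_{k+1}|\mathcal F_k)$. They take values in compact spaces, and the law of $M_0$ is the order parameter of [14].

A *genealogy* $\tau$ is a rooted tree with $n$ labeled leaves whose branch points carry times in $(0,1)$, weakly increasing away from the root. Adjacent branch points with equal times may be merged. We write $\tau_{ab}$ for the time at which leaves $a,b$ separate. A *cell* is the set of genealogies with a given underlying tree.

For bounded $\mathcal F_K$-measurable $Z$, set $Z^\tau=Z$ if $n=1$. If the root has time $t$ and subtrees $\tau_i$, set $Z^\tau=\prod_iE[Z^{\tau_i}|\mathcal F(t)]$. Thus $EZ^\tau$ is the mean product of $n$ replicas of $Z$ that separate according to $\tau$. The *moments* of a trial are $q_n(\tau)=Em^\tau$. If $\tau\oplus_t\tau'$ joins two genealogies at an earlier time $t$, then

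$$q(\tau\oplus_t\tau')=E\big[\,E[m^\tau|\mathcal F(t)]\;E[m^{\tau'}|\mathcal F(t)]\,\big]. \tag{2.3}$$

For $k\le K$, consider the variables $E[m^\tau|\mathcal F_k]$ with all times of $\tau$ above $x_k$. They are continuous functions of $M_k$ and are closed under products. By downward induction and the Stone–Weierstrass theorem, they separate points and hence determine laws of $M_k$. In particular, on a fixed grid, convergence of all moments is equivalent to convergence of the law of $M_0$.

We call a trial *symmetric* if its odd moments vanish. Multiplying $\sigma$ by an independent sign of level $0$ makes a trial symmetric without changing its even moments.

Let $\pi_n$ be the law of the genealogy $\tau_{ab}=e^{-T_{ab}}$, where $T_{ab}$ are the merging times of the Bolthausen–Sznitman coalescent. In this Markov chain, any given $k$ of the current $b$ blocks merge at rate $(k-2)!(b-k)!/(b-1)!$. The laws $\pi_n$ are consistent, and each $\tau_{ab}$ is uniform. Inside each cell, $\pi_n$ has a density in the branching times that is locally bounded below. This bound persists when the root is binary and its time tends to $0$.

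Suppose that $|Z|\le\bar Z<1$, with $\log(1-\bar Z)$ an $\mathcal F_0$-measurable claim. The series expansion of the RSB expectation [9] then takes the form

$$\Sigma\big(\log(1-Z)\big)=-\sum_{n\ge1}\frac1n\int EZ^\tau\,\pi_n(d\tau). \tag{2.4}$$

Indeed, the left side equals $E\log(1-\sum_\alpha w_\alpha Z_\alpha)$, where $w_\alpha$ are the weights of the Ruelle cascade [20, Chapter 2]. The genealogy of $n$ samples from this cascade is $\pi_n$, read on the grid [5]. Expanding the logarithm gives (2.4).

Let $\theta=\tanh\beta J$ and $t_n=E\theta^n$. Along even $n$, the numbers $t_n$ decrease strictly and decay faster than any power. We identify a trial with its even moments and set

$$\langle\mu,\mu'\rangle=\sum_{n=2,4,\dots}\frac{t_n}n\int q_nq_n'\,d\pi_n,\qquad R(\mu)=\sum_{n=2,4,\dots}\frac{t_n}n\int q_n^4\,d\pi_n .$$

We use the following notation.

- $\mathcal H$ is the Hilbert space spanned by the trials, and $\Pi_n$ keeps only the moment of order $n$.
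- $\mathcal C$ is the closure of the set of trials.
- $\mathcal C_x$ is the compact set of trials on the grid $x$.
- $\mu\odot\mu'$ is the trial whose spin is the product of two independent spins. Its moments are $q_nq_n'$.

Both $\mathcal C$ and $\mathcal C_x$ are convex, by mixing at level $0$. A free spin gives the zero vector.

### 2.3 The free energy functional

Take independent trials $\mu_1,\dots,\mu_k$, couplings $J_i$ of level $0$, and a new uniform spin $\sigma_o$ of level $K+1$. Put

$$V(\mu_1\cdots\mu_k)=\Sigma\Big(\sum_{i=1}^k\log(1+\theta_i\sigma_o\sigma_i)\Big). \tag{2.5}$$

Let $\mathcal B(\mu_1\cdots\mu_k)$ be the space tilted by this claim, with spin $\sigma_o$. It is a symmetric trial. The cavity iteration is $\mathsf B(\mu)=\mathcal B(\mu^{c-1})$. By (P1) and (2.4), for every formal product $w$ of trials,

$$V(\mu w)=V(w)-\langle\mu,\mathcal B(w)\rangle. \tag{2.6}$$

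The Mézard–Parisi functional consists of a vertex contribution and an edge contribution:

$$\begin{aligned}\Phi_\beta(\mu)&=\log2+\Sigma\Big(\beta\sum_{i=1}^cJ_i\sigma_o\sigma_i\Big)-\frac c2\,\Sigma(\beta J\sigma_1\sigma_2)\\&=\log2+\frac c2E\log\cosh\beta J+V(\mu^c)+\frac c2\|\mu\|^2,\qquad p(\beta)=\inf_\mu\Phi_\beta(\mu).\end{aligned} \tag{2.7}$$

Here all trials are independent copies of $\mu$, and the infimum runs over all trials on all grids. Up to the constant $\log2$, this is the functional of [9] for piecewise constant Parisi order parameters.

### 2.4 Gaussian networks

A *network* has finitely many spins and finitely many standard Gaussian variables $y_i$. Each $y_i$ has a level $\ell_i\le K$, a strength $b_i\ge0$, and an associated product of spins $\chi_i(\sigma)$. The spins have level $K+1$. The *equilibrium law* of the network is the tilt of the product of $\gamma$ and the uniform measure by

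$$H=\sum_ib_iy_i\chi_i(\sigma).$$

If all $\ell_i=0$, it is the joint law of the disorder and a Gibbs sample.

A gauge transformation flips a spin together with every $y_i$ whose product contains it. It preserves all $\phi_k$. Hence, at equilibrium, $\sigma$ is uniform and independent of the variables $\xi_i=y_i\chi_i(\sigma)$. By (2.2), the density of $\xi$ with respect to $\gamma$ is

$$\exp\Big(b\cdot\xi-\sum_k\zeta_k\phi_k(\xi)\Big). \tag{2.8}$$

Each $\phi_k$ is convex, by Hölder's inequality. Thus the law of $\xi$ is *strongly log-concave*, meaning that it has a log-concave density with respect to $\gamma$. This property passes to marginals and weak limits. A strongly log-concave law $\nu$ has covariance at most the identity [7] and satisfies $W_2^2(\nu',\nu)\le2D(\nu'\|\nu)$ [19].

A network with a distinguished nonconstant product of spins, its *output*, is a symmetric trial. Let $\mathcal N_x\subset\mathcal C_x$ be the closed convex hull of these trials. The sets $\mathcal N_x$, $\mathcal C_x$ and $\mathcal C$ are stable under $\mathcal B$ and $\odot$; the continuity needed for the closures is proved next.

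## 3. Analytical properties of the functional

This section contains two lemmas. The first is a positivity property of the vertex contribution. The second describes how it depends on the grid and on the moments.

We extend $V$ and $\mathcal B$ linearly to formal polynomials in trials. A polynomial is *balanced* if its coefficients sum to zero. Every vector in the span of the trials has a balanced representation, since the free spin is the zero vector.

The single-input map $\mathcal B(\mu)$ multiplies $q_n$ by $t_n$, and these numbers are distinct. Therefore the closed span of any $\mathcal B$-stable set of trials is invariant under every $\Pi_n$.

**Lemma 3.1.** *Let $\delta,\delta'$ be balanced combinations of trials and let $w$ be a monomial. Then $L_w\delta=\mathcal B(\delta w)$ defines a self-adjoint operator on $\mathcal H$, and*

$$\langle\delta,L_w\delta'\rangle=-V(\delta\delta'w),\qquad|\langle\delta,L_w\delta'\rangle|\le|\delta|\,|\delta'|,\quad\text{where }|\delta|^2=\sum_nt_n\|\Pi_n\delta\|^2. \tag{3.1}$$

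*Moreover $V(\delta^4w^2)\le0$.*

*Proof.* For monomials $u,v$, let $m_u,m_v$ be the magnetizations of independent trials $\mathcal B(u),\mathcal B(v)$, with moments $q^u,q^v$. Summing over the spins and using (P1) and (2.4), we get

$$V(uv)-V(u)-V(v)=\Sigma\big(\log(1+m_um_v)\big)=-\sum_{n\text{ even}}\frac1n\int q_n^uq_n^v\,d\pi_n .$$

So $-V(uv)$ is a positive semidefinite form on balanced polynomials. Its seminorm $|u|$ agrees with (3.1) in degree one.

We now use a standard argument for negative definite functions on semigroups [4]. Cauchy–Schwarz gives $|wu|^2\le|u|\,|w^2u|$, and by iteration

$$|wu|\le|u|^{1-2^{-k}}\,|w^{2^k}u|^{2^{-k}}.$$

The numbers $|w^nu|$ are bounded in $n$, because $u^2$ is balanced and, by (2.6), each additional factor changes $V$ by a bounded amount. Hence $|wu|\le|u|$. Together with (2.6), this proves (3.1). Finally, $V(\delta^4w^2)=-|\delta^2w|^2$. ∎

Thus $V$ and $\mathcal B$ are Lipschitz in each argument and extend to $\mathcal C$. Along every segment in $\mathcal C$,

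$$\frac{d^4}{ds^4}V\big((\mu+s\delta)^c\big)\le0. \tag{3.2}$$

For $c=3$ the derivative vanishes, and for even $c$ the monomial $(\mu+s\delta)^{c-4}$ is a square. The restriction on $c$ enters the paper only through (3.2).

Let $S_a\mu$ be the trial $\mu$ with each grid point $x_k$ replaced by $x_k^a$. Its moments are $q_n(\tau^{1/a})$, where the power acts on all branching times.

**Lemma 3.2.**

(a) *The functions $V((S_a\mu)^c)$, $\|S_a\mu\|^2$ and $R(S_a\mu)$ have second derivatives in $a\in[\frac12,\frac32]$ bounded uniformly over trials.*

(b) *Let $w_j$ be products of $c-2$ trials, and let $\mu\in\mathcal C$. Suppose that each even moment of each factor converges uniformly to that of $\mu$. Then $L_{w_j}\to L_{\mu^{c-2}}$ in operator norm.*

*Proof.* Let $Z=\frac12\sum_{\sigma_o}\prod_{i\le c}(1+\theta_i\sigma_om_i)$. By (2.4),

$$V(\mu_1\cdots\mu_c)=c\log2-\sum_r\frac1r\int E(1-2^{-c}Z)^\tau\,\pi_r(d\tau). \tag{3.3}$$

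The $r$-th integrand is at most $\varepsilon_r=E\big(1-2^{-c}\prod_i(1-|\theta_i|)\big)^r$, which decays faster than any power.

(a) Each of the three functions is a series $\sum_r\int F_r(\tau^{1/a})\,d\pi_r$ in which $\sup|F_r|$ decays faster than any power. The law of $\tau^{1/a}$ is that of the coalescent with all rates multiplied by $a$. Its density relative to $\pi_r$ is $a^{n}e^{-(a-1)U}$, where $n\le r$ counts the mergers and $U$ is the integrated total rate. The second derivative of this density has $L^1$ norm $O(r^2)$.

(b) By (3.1) and $t_n\to0$, it suffices to treat each block $\Pi_nL_w\Pi_{n'}$. Multiply $m_1,m_2$ by $s_1,s_2\in[0,1]$. Up to sign, the bilinear form of the block is the coefficient of $s_1^ns_2^{n'}$ in (3.3). In the $r$-th term, this coefficient is a sum of at most $r^{n+n'}$ integrals

$$\int q_n^{(1)}(\tau|_A)\,q_{n'}^{(2)}(\tau|_{A'})\,k_{A,A'}(\tau)\,\pi_r(d\tau).$$

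Here $k_{A,A'}$ is a polynomial in the even moments of the other trials, bounded by $\varepsilon_{(r-n-n')^+}$. The same bounds justify termwise differentiation. By Cauchy–Schwarz, the series converges in operator norm, uniformly in $w$. Each term is norm continuous under uniform convergence of the moments. ∎

## 4. The physical variational problem

The aim of this section is to find a strictly stable solution of slightly perturbed cavity equations. Fix $0<\kappa<\frac12$ and put $\eta=2\kappa/(1+\kappa)$.

**Proposition 4.1.** *There are a grid $x$, a finite mixture $\lambda$ of networks on $x$, a symmetric trial $\mu\in\mathcal N_x$ and a number $\alpha<1$ with the following properties.*

(i) *$\mu=(1-\eta)\mathsf B(\mu)+\eta\lambda$.*

(ii) *$\Phi_\beta(\mu)\le p(\beta)+C(c,\beta)\kappa$.*

(iii) *$(1-\eta)(c-1)L_w\le\alpha$ whenever $w$ is a product of $c-2$ trials that are sufficiently close to $\mu$ in $\mathcal H$ and have no grid point in $(0,x_1/2)\cup(x_K,1)$.*

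The proof is given at the end of the section. Until then, constants may depend on $\kappa$.

### 4.1 The minimizer

Consider the functional

$$\mathcal P(\mu)=\frac12\|\mu\|^2+\frac{1-\kappa}cV(\mu^c)-\frac\kappa4R(\mu).$$

Up to an additive constant, $c\mathcal P=\Phi_\beta+O(\kappa)$ uniformly on $\mathcal C$. By (2.6), the gradient of $\mathcal P$ is the Lipschitz map

$$\nabla\mathcal P(\mu)=\mu-\mathsf T(\mu),\qquad\mathsf T(\mu)=(1-\kappa)\mathsf B(\mu)+\kappa\mu^{\odot3}.$$

By (3.2), along a segment $f(s)=\mathcal P(\mu+s\delta)$ we have

$$f''''\le-6\kappa R(\delta). \tag{4.1}$$

**Lemma 4.2.** *Let $\mathcal K$ be $\mathcal C$, $\mathcal C_x$ or $\mathcal N_x$, and let $g=\mathcal P-\inf_{\mathcal K}\mathcal P$. On $\mathcal K$ we have $\|\nabla\mathcal P\|^2\le Cg$ and*

$$R(\mu-\mu')\le C\big(g(\mu)+g(\mu')+\|\nabla\mathcal P(\mu)\|^{4/3}+\|\nabla\mathcal P(\mu')\|^{4/3}\big). \tag{4.2}$$

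*The functional has a unique minimizer on $\mathcal K$. At this point its gradient vanishes, and its Hessian is nonnegative on the closed span of $\mathcal K$.*

*Proof.* The first bound follows by moving from $\mu$ a fixed small fraction of the way to $\mathsf T(\mu)\in\mathcal K$. For $\delta=\mu'-\mu$, cubic Hermite interpolation gives, for some $s\in[0,1]$,

$$f(\tfrac12)=\frac{f(0)+f(1)}2+\frac{f'(0)-f'(1)}8+\frac{f''''(s)}{384}.$$

We have $f(\frac12)\ge\inf_{\mathcal K}\mathcal P$ and $\|\delta\|^4\le CR(\delta)$. So (4.1) and Young's inequality give (4.2). Minimizing sequences are therefore Cauchy, and their common limit $\mu$ has zero gradient.

The Hessian at $\mu$ is $1-L$, where

$$L\delta=(1-\kappa)(c-1)L_{\mu^{c-2}}\delta+3\kappa\,\mu\odot\mu\odot\delta .$$

It is nonnegative on the convex cone $\mathbb R_+(\mathcal K-\mu)$. This cone is invariant under $L$. Indeed, for $\nu\in\mathcal K$ and small $s$, the vector $\mu+sL(\nu-\mu)$ is a convex combination of $\mathsf B(\mu)$, $\mathcal B(\nu\mu^{c-2})$, $\mu^{\odot3}$ and $\nu\odot\mu\odot\mu$.

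Take $\delta$ in the cone, with spectral measure $\varrho$ for $L$. Testing the Hessian on $(\|L\|+L)^n\delta$ gives

$$\int(\|L\|+s)^{2n}(1-s)\,\varrho(ds)\ge0\qquad\text{for all }n.$$

Hence $\varrho$ has no mass above $1$. The spectral projection of $L$ on $(1,\infty)$ thus vanishes on the cone, and therefore on its closed span. ∎

### 4.2 Approximation by networks

**Lemma 4.3.** *The minimizer $\mu_x$ on $\mathcal C_x$ belongs to $\mathcal N_x$.*

*Proof.* On a fixed grid, $q_n(\tau)$ depends only on the *shape* of $\tau$. This is the array of grid intervals containing the times $\tau_{ab}$, up to permutations of the leaves. There are finitely many shapes.

Let $E_n$ be the span of the $n$-th moments of networks. We show by induction on even $n$ that $E_n$ contains every function of the shape. It is an algebra, by $\odot$. It contains the constants, which come from one spin in a field of level $0$. So it suffices to separate shapes.

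For $n=2$, one spin in a field of level $k$ has $q_2(t)$ proportional to $1_{\{t\ge x_k\}}$.

For $n\ge4$, join a new spin to the output of a network by a coupling $\epsilon sJ'$, and give it a field $\epsilon J$, both of level $0$. As $\epsilon\to0$, the additional tilt disappears and the new magnetization divided by $\epsilon$ tends to $J+sJ'm$. The coefficient of $s^{n-2}$ in its $n$-th moment shows that

$$\sum_{|A|=n-2}q_{n-2}(\tau|_A)\in E_n .$$

By induction, $E_n$ determines how often each shape with at most $n-2$ leaves occurs in $\tau$.

These counts determine the shape of $\tau$. Let $k$ be the lowest level at which two leaves separate. Consider the classes of leaves that separate only above level $k$.

- Suppose that all classes have size at most $n-2$. The counts of subshapes that separate only above $k$ then give the shapes of the classes, by descending induction on their size.
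- Otherwise the classes have sizes $n-1$ and $1$. We recognize this case because exactly $n-1$ pairs separate at level $k$. We apply the previous argument at the next level of separation and set one singleton aside.

It follows that the closed span of $\mathcal N_x$ contains $\mathcal C_x$. Consider the segment joining the minimizers on $\mathcal N_x$ and on $\mathcal C_x$. Lemma 4.2 gives $f'(0)=f'(1)=0$ and $f''(0),f''(1)\ge0$. If the endpoints differed, (4.1) would make $f''$ strictly concave, hence positive on $(0,1)$. This is impossible. ∎

### 4.3 Continuity of the order parameter

Let $\mu^*$ be the minimizer on $\mathcal C$, with moments $q^*_n$. From now on $g=\mathcal P-\mathcal P(\mu^*)$.

Lemma 3.2(a) gives $g(S_a\mu)+g(S_{2-a}\mu)\le2g(\mu)+C(a-1)^2$. Apply (4.2) to $\mu$ and $S_a\mu$, and let $\mu\to\mu^*$. By Fatou's lemma,

$$\int|q_n^*(\tau^{1/a})-q_n^*(\tau)|^4\,\pi_n(d\tau)\le C_n|a-1|^{4/3}. \tag{4.3}$$

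A jump would make the left side at least of order $|a-1|$. The next lemma makes this precise.

**Lemma 4.4.** *Let $\mu_j$ be trials converging to $\mu^*$, and let $n$ be even.*

(a) *The function $q_n^*$ has a version that is uniformly continuous on each cell. The $n$-th moments of $\mu_j$ converge to it uniformly when the times are restricted to a compact subset of $(0,1)$.*

(b) *Suppose also that $\epsilon_j\to0$, that $\mu_j$ has no grid point in $(0,\epsilon_j)\cup(1-\epsilon_j,1)$, and that $R(\mu_j-\mu^*)=o(\epsilon_j)$. Then the convergence is uniform on all genealogies.*

*Proof.* By the subsequence criterion, we may assume that the moments converge almost everywhere and take limits along a free ultrafilter. Form the Hilbert space of $L^2$-bounded sequences of random variables, with inner product $\lim E[X_jX_j']$, modulo null sequences.

Let $m^\tau_t$ be the class of $(E[m_j^\tau|\mathcal F(t)])_j$. It has orthogonal increments in $t$. By (2.3),

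$$q^*(\tau\oplus_t\tau')=\langle m_t^\tau,m_t^{\tau'}\rangle\quad\text{almost everywhere.} \tag{4.4}$$

We prove that $(\tau,t)\mapsto m_t^\tau$ is uniformly continuous on each cell times $(0,1)$. We use induction on the number of leaves, of either parity. The product formula for $m^\tau$ and the induction hypothesis give uniform continuity in $\tau$, uniformly in $t$. It remains to exclude a jump of the bounded increasing function $\|m_t^\tau\|^2$ at some $t_0\in(0,1)$.

This function is constant after the root time of $\tau$, and a jump persists under small changes of $\tau$. So we may assume that $\tau$ is interior to its cell, with all times above $t_0$. Consider the genealogies $\tau'\oplus_t\tau''$ with $\tau',\tau''$ near $\tau$ and $t<t_0<t^{1/a}$. For $a$ slightly above $1$, they have measure at least a constant times $a-1$. By (4.4), the integrand of (4.3) is bounded below on them. This contradicts (4.3).

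Now let $\tau_j\to\tau$ in a cell and $t_j\to t$, with all limiting times in $(0,1)$. Then

$$\big(E[m_j^{\tau_j}|\mathcal F(t_j)]\big)_j=m_t^\tau. \tag{4.5}$$

Indeed, induction allows us to replace $\tau_j$ by $\tau$. The resulting conditional expectation lies between those at times $t-\epsilon$ and $t+\epsilon$, and we let $\epsilon\to0$. Taking expectations proves (a).

For (b), extend $m_t^\tau$ continuously to times in $[0,1]$. We check that (4.5) still holds. By induction, we may replace $\tau_j$ by a fixed interior $\tau$, at an arbitrarily small cost. Only $t=0$ and $t=1$ remain.

For $t=1$, there is nothing to prove unless $\tau$ is a single leaf. The second moment of $\mu_j$ equals $Em_j^2$ on $(1-\epsilon_j,1)$. So the hypothesis on $R$ gives $Em_j^2\to q_2^*(1-)=\|m^\tau_1\|^2$. Orthogonality of increments yields (4.5).

For $t=0$, the moment of $\mu_j$ at $\tau'\oplus_s\tau''$ is constant for $s<\epsilon_j$. By the hypothesis on $R$, this constant converges to $q^*(\tau'\oplus_{0+}\tau'')$ in mean over $\tau',\tau''$ near $\tau$. Shrinking the neighborhood and using the induction hypothesis, we get

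$$\lim_jE\big(E[m_j^\tau|\mathcal F_0]\big)^2=\|m_0^\tau\|^2 .$$

Orthogonality of increments again yields (4.5). ∎

*Proof of Proposition 4.1.* Take a trial close to $\mu^*$. Move its grid points in $(0,\epsilon]$ to $0$, and those in $(1-\epsilon,1)$ to $1$. In the moments, this clips all branching times to $[\epsilon,1-\epsilon]$. Clipping changes a genealogy with $n$ leaves with probability at most $n^2\epsilon$. By Lemma 4.4(a) and dominated convergence, we obtain trials at squared distance $o(\epsilon)$ from $\mu^*$.

Let $x$ be the resulting grid, enlarged so that $x_1=\epsilon$ and $x_K=1-\epsilon$. Then $g(\mu_x)=o(\epsilon)$. Both $\mu_x$ and $\mu^*$ have zero gradient, so (4.2) gives $R(\mu_x-\mu^*)=o(\epsilon)$. The same estimate holds for every trial within distance $\epsilon$ of $\mu_x$.

Let $w$ be a product of $c-2$ such trials, with grids as in (iii). Lemmas 4.4(b) and 3.2(b) show that $L_w$ tends in norm to $L_{(\mu^*)^{c-2}}$ as $\epsilon\to0$, uniformly in $w$. By Lemma 4.2,

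$$(1-\eta)(c-1)L_{(\mu^*)^{c-2}}\le\frac1{1+\kappa}.$$

Fix $\epsilon$ so small that the inequality in (iii) holds for all these $w$, and that $g(\mu_x)<\kappa$.

By Lemma 4.3, there is a finite mixture of networks $\nu$ arbitrarily close to $\mu_x$. Let $\mu$ minimize, on the compact set $\mathcal N_x$,

$$\mathcal P(\mu)+\frac\kappa4\big[R(\mu)-R(\nu)-4\langle\nu^{\odot3},\mu-\nu\rangle\big]+\frac\kappa2\|\mu-\nu\|^2 .$$

With $\lambda=\frac12(\nu+\nu^{\odot3})$, the gradient of this function is

$$(1+\kappa)\big[\mu-(1-\eta)\mathsf B(\mu)-\eta\lambda\big].$$

The negative gradient points into $\mathcal N_x$, so it must vanish. This is (i). The bracket containing $R$ is nonnegative by convexity, so $\frac\kappa2\|\mu-\nu\|^2\le\mathcal P(\nu)-\mathcal P(\mu_x)$. Thus $\mu\to\mu_x$ as $\nu\to\mu_x$, which gives (ii) and (iii). ∎

## 5. The solution on the infinite tree

We now fix the objects of Proposition 4.1 and realize them on the $c$-regular tree. We show that the messages are functions of the variables on the tree, and that no level carries information from infinity. We then represent the gauge variables as functions of independent Brownian motions.

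### 5.1 Construction

On any $c$-regular graph, *cut* each edge independently with probability $\eta$. An uncut edge carries a *bond*, that is, a Gaussian coupling of strength $\beta$ and level $0$. On a cut edge, each endpoint is instead joined by its own bond to the output of its own network, drawn from $\lambda$. This is a version of the interpolating model of [11]. The cuts and the choices of networks form the *environment* $\omega$, which has level $0$.

On the tree, a *branch* consists of the environment of an edge $uv$ and everything on the far side of the bond at $u$. Its spin is the other end of that bond.

Truncate a branch at depth $r$, put independent copies of the messages of $\mu$ at the truncation points, and tilt by the Hamiltonian. By (P1) and (i), the result again has the message law of $\mu$. If we record the messages of all sub-branches, these laws are consistent in $r$. Their projective limit is the *cavity law* of the branch.

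Join $c$ independent branches to a root and tilt once more. Call the resulting law $\mathbb P$. By (P1), for every finite subtree $S$ containing the root, $\mathbb P$ is the tilt of a product measure by the Hamiltonian of $S$ and its boundary bonds. The factors are the variables in $S$, the boundary bonds and independent boundary branches. In particular, the law of $(\omega,y,\sigma)$ is invariant under tree automorphisms and under gauge transformations.

On a branch or on the whole tree, we define three families of $\sigma$-fields.

- $\mathcal G_k$ is generated by $\omega$ and the variables of level at most $k$.
- $\mathcal F_k$ is generated by $\mathcal G_k$ and the messages of level at most $k$.
- For $k\ge1$, $\mathcal T_k$ is the intersection, over finite sets $B$, of the $\sigma$-fields generated by $\mathcal G_{k-1}$ and the level-$k$ variables outside $B$.

All identities between $\sigma$-fields are understood modulo null sets.

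**Proposition 5.1.** *Under $\mathbb P$:*

(a) *$\mathcal F_k=\mathcal G_k$ for all $k$;*

(b) *$\mathcal T_k=\mathcal G_{k-1}$ for $1\le k\le K+1$;*

(c) *given $\omega$, every finite marginal of $\xi$ is strongly log-concave.*

Part (a) is a hierarchical form of endogeny [2]. The proof occupies the next three subsections.

### 5.2 Splitting a level

An *observation* of a branch at level $k\ge1$ is a $\sigma$-field $\mathcal A$ between $\mathcal F_{k-1}$ and $\mathcal F_k$. Let $\mu_\epsilon^{\mathcal A}$ be the trial obtained by inserting $\mathcal A$ at the grid point $x_k-\epsilon$. For $k=0$ we take $\mathcal G_0\subset\mathcal A\subset\mathcal F_0$, keep $\mathcal A$ at $0$, and move $\mathcal F_0$ to $\epsilon$. The moments change only when a branching time lies in the new interval. Hence $\mu_\epsilon^{\mathcal A}\to\mu$ in $\mathcal H$.

Fix observations $\mathcal A\subset\mathcal A'$, and put $\delta_\epsilon=\mu_\epsilon^{\mathcal A'}-\mu_\epsilon^{\mathcal A}$. Consider a *chain* of $n\ge0$ vertices, with a branch at each end and $c-2$ side branches at each vertex. For $n=0$ it consists of two branches joined by one bond. Give the side branches fixed observations, the same at each vertex, and let $w$ be the product of their $c-2$ split trials.

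By repeated use of (2.6), the mixed difference of the RSB expectation of the chain in its two ends is $-\langle\delta_\epsilon,L_w^n\delta_\epsilon\rangle$. We claim that

$$I_n=\lim_{\epsilon\to0}\epsilon^{-1}\langle\delta_\epsilon,L_w^n\delta_\epsilon\rangle \tag{5.1}$$

exists and has the following meaning.

For $k\ge1$, differentiating (2.1) shows that inserting a $\sigma$-field $\mathcal O$ changes the RSB expectation by

$$-\epsilon\,x_k^{-2}\,\big(D_{\mathcal O}-D_{\mathcal F_{k-1}}\big)+o(\epsilon).$$

Here $D_{\mathcal O}$ is the relative entropy, on $\mathcal O$, of the tilted law with respect to the product law. Taking the mixed difference identifies $x_k^2I_n$ with a conditional mutual information. It is the information between the observations $\mathcal A'$ at the two ends, given $\mathcal F_{k-1}$, the side observations, and $\mathcal A$ at both ends.

For $k=0$, the change is $\frac\epsilon2E\operatorname{Var}(\phi_0|\mathcal O)+o(\epsilon)$. We only need $\mathcal A=\mathcal G_0$ and $\mathcal A'=\mathcal F_0$, with side observations $\mathcal F_0$. Then

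$$I_n=\tfrac12E\big[(1-E_1)(1-E_2)\phi_0\big]^2,$$

where $E_i$ averages branch $i$ conditionally on its $\mathcal G_0$. In both cases the remainders are controlled by the bound $\beta\sum|J|$ on the claim.

We will use the following implication:

$$I_0=0\quad\Longrightarrow\quad\mathrm{Law}(M_k|\mathcal A')=\mathrm{Law}(M_k|\mathcal A). \tag{5.2}$$

To prove it, let $\tau$ have all times above $x_k$, and let $t$ lie in the new interval. By (2.3),

$$\delta_\epsilon(\tau\oplus_t\tau)=E\big(E[m^\tau|\mathcal A']-E[m^\tau|\mathcal A]\big)^2 .$$

The genealogies of this shape have measure of order $\epsilon$, so the right side must vanish. These test functions determine laws of $M_k$, by Section 2.2. For $k=K+1$, take a single leaf and replace $m^\tau$ by $\sigma$.

### 5.3 Proof of parts (a) and (b)

Condition on the first edge of one of the two branches in $I_0$. If that edge is uncut, the configuration is a chain with one vertex, by (P1). If it is cut, the additional observations considered below concern only a disconnected part, and contribute nothing.

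**Level $0$.** The Efron–Stein inequality $1-E_2\cdots E_c\le\sum_{j\ge2}(1-E_j)$ and property (iii) give

$$I_0\le(1-\eta)(c-1)I_1\le\alpha I_0 .$$

Thus $I_0=0$, and $M_0$ is $\mathcal G_0$-measurable by (5.2).

**Levels $1,\dots,K$.** For (a), take $(\mathcal A,\mathcal A')=(\mathcal F_{k-1}\vee\mathcal G_k,\mathcal F_k)$. Once (a) is proved, take $(\mathcal G_{k-1},\mathcal T_k)$ for (b).

When the first edge is uncut, each of these observations is generated by $\mathcal F_{k-1}$ and the corresponding observations of the $c-1$ sub-branches. For $\mathcal T_k$ this uses that decreasing intersections commute with independent joins, and that the cavity law is equivalent to a product. The chain rule for mutual information gives

$$I_0=(1-\eta)\sum_{j=0}^{c-2}I_1^{(j)}, \tag{5.3}$$

where $j$ side branches carry $\mathcal A'$ and the others carry $\mathcal A$. By (iii) and (5.1), the right side is at most $\alpha I_0$. Hence $I_0=0$.

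For the first pair, (5.2) says that $M_k$ is measurable for $\mathcal F_{k-1}\vee\mathcal G_k$. This applies to every sub-branch, and induction on $k$ proves (a). For the second pair, it says that $M_k$ is independent of $\mathcal T_k$ given $\mathcal G_{k-1}$.

**Level $K+1$.** Take $(\mathcal A,\mathcal A')=(\mathcal G_K,\mathcal T_{K+1})$, and suppose that $I_0>0$. Equation (5.3) still holds, but (iii) now applies only to $j=0$.

By (3.2), the function $s\mapsto\langle\delta_\epsilon,L_{(\mu+s\delta_\epsilon)^{c-2}}\delta_\epsilon\rangle$ is convex. Its integral over $[0,1]$ gives equal weights to the $c-1$ possible values of $j$. Therefore

$$\sum_jI_1^{(j)}\le\frac{c-1}2\big(I_1^{(0)}+I_1^{(c-2)}\big).$$

Together with (5.3) and (iii), this yields

$$(1-\eta)(c-1)I_1^{(c-2)}\ge(2-\alpha)I_0>I_0. \tag{5.4}$$

We show that (5.4) contradicts the pinning bound of [15]. Give the vertices independent uniform marks of level $0$, and reveal the spins with mark at most $h$. Let $\mathcal O_h$ be generated by $\mathcal T_{K+1}$, the marks and the revealed spins. The martingale $E[\sigma_o|\mathcal O_h]$ has orthogonal jumps. When $\sigma_v$ is revealed, the conditional variance of the jump is at least the squared conditional covariance of $\sigma_o$ and $\sigma_v$. Thus

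$$\int_0^1\sum_vE\operatorname{Cov}(\sigma_o,\sigma_v|\mathcal O_h)^2\,dh\le1. \tag{5.5}$$

Let $I_n(h)$ be (5.1) with $\mathcal O_h$ on every side branch. As $h\to0$, any fixed finite set contains no revealed spin with high probability. So the conditional magnetization of a side branch converges to its value given $\mathcal T_{K+1}$. The information $I_1(h)$ is the mean of a bounded continuous function of these magnetizations, and hence tends to $I_1^{(c-2)}$. For all small $h$, (5.4) gives

$$(1-h)(1-\eta)(c-1)\,I_1(h)>I_0. \tag{5.6}$$

Self-adjointness of $L_w$ and Jensen's inequality give $I_n(h)\ge I_0\,(I_1(h)/I_0)^n$ for even $n$.

Let $o,v$ be the first and last vertices of the chain, and let $U$ be the sum of $|J|$ over their bonds. By data processing, $I_n(h)$ is at most the conditional mutual information of $\sigma_o$ and $\sigma_v$. For two binary variables, this is at most their mean squared conditional correlation.

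Both conditional variances are at least $e^{-2\beta U}$. Observing also the two end branches adds fields of size at most $2\beta U$ at $o$ and $v$. This changes the covariance by a factor at most $e^{CU}$. Consequently, in the chain,

$$I_n(h)\le E\big[e^{CU}\operatorname{Cov}(\sigma_o,\sigma_v|\mathcal O_h)^2\big]\le e^{Cn^{2/3}}E\operatorname{Cov}(\sigma_o,\sigma_v|\mathcal O_h)^2+Ce^{-n^{4/3}/C},$$

where we split according to whether $U\le n^{2/3}$.

On the tree there are $c(c-1)^{n-2}$ paths with $n$ vertices starting at $o$. Each is uncut and unrevealed with probability $(1-\eta)^{n-1}(1-h)^n$, and it is then such a chain. By (5.6), the sum in (5.5) diverges for all small $h$. This contradiction proves $I_0=0$.

**Conclusion of (b).** Under the product measure associated with a finite subtree $S$, the level-$k$ variables in $S$ and the level-$k$ boundary messages are independent of $\mathcal T_k$ given $\mathcal G_{k-1}$. The density of $\mathbb P$ on $\mathcal G_k$ depends only on these quantities and on $\mathcal G_{k-1}$. So the conditional independence also holds under $\mathbb P$. Letting $S$ increase, $\mathcal T_k$ is conditionally independent of itself. This proves (b). ∎

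### 5.4 Proof of part (c)

Let $F$ be a bounded continuous function of finitely many $\xi_i$. For large $S$, the expectation $E[F|\mathcal F_0]$ is a function of three independent objects: the environment $\omega_S$, the level-$0$ variables of $S$ and its boundary bonds, and the level-$0$ boundary messages $\mathbf M$. It is continuous in $\mathbf M$.

By (a) and martingale convergence, its mean variance over $\mathbf M$ tends to zero as $S$ increases. Integrating out the level-$0$ variables gives

$$E[F|\omega_S,\mathbf M]-E[F|\omega_S]\to0\quad\text{in }L^2 .$$

Since $\mu\in\mathcal N_x$, we may replace the boundary branches by networks drawn from a finite mixture, with an arbitrarily small change in this error. Given $\omega_S$ and the choices of these networks, we have a finite network, to which (2.8) applies.

A diagonal argument over countably many $F$ now shows that, for almost every $\omega$, each finite marginal of $\xi$ is a weak limit of strongly log-concave laws. ∎

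### 5.5 Representation by Brownian motions

By (2.2), (P2) and Proposition 5.1(a), the logarithmic derivative in $\xi_i$ of the density of $\mathbb P$ is

$$z_i=b_i\Big(1-\sum_{k=\ell_i}^K\zeta_k\,\chi_i\,E[\chi_i|\mathcal G_k]\Big). \tag{5.7}$$

More precisely, let $A$ be the set of variables carried by a finite subtree. By gauge invariance, their density given $\omega_A$ is a function $\rho^A(\xi_A)$. Its logarithm has bounded first and second derivatives, and

$$z_i^A:=\partial_i\log\rho^A=E[z_i|\omega_A,y_A,\sigma_A]\to z_i\quad\text{in }L^2 .$$

The same statements hold if we condition on all of $\omega$.

We recall the Föllmer representation [12]. Let $\xi$ have a finite-dimensional law $\rho\gamma$ of finite relative entropy. Let $Y_t$ be $t\xi$ plus an independent Brownian bridge, and set

$$u_t=\frac{E[\xi|Y_t]-Y_t}{1-t},\qquad W_t=Y_t-\int_0^tu_s\,ds. \tag{5.8}$$

Then the following facts hold.

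- $W$ is a Brownian motion, $u$ is a martingale, and $D(\rho\gamma\|\gamma)=\frac12\int_0^1E|u_t|^2dt$.
- If $E|\nabla\log\rho(\xi)|^2<\infty$, then $u_t=E[\nabla\log\rho(\xi)|Y_t]$.
- For every adapted drift $v$, the law of $W_1+\int_0^1v_t\,dt$ has relative entropy at most $\frac12\int_0^1E|v_t|^2dt$.

Apply (5.8) on the infinite tree, conditionally on $\omega$. Let $u^A,W^A$ be the corresponding objects for the marginal on $A$. By martingale convergence, they converge coordinatewise to $u,W$. So $u_t=E[z|\omega,Y_t]$ has bounded coordinates, and the $W_i$ are independent Brownian motions given $\omega$.

**Lemma 5.2.** *For $t<1$, $Y_t$ and $u_t$ are functions of $\omega$ and $W|_{[0,t]}$.*

*Proof.* Fix $\omega$. The Jacobian of the drift $u_s^A$ is

$$K^A_s=\frac{C_s^A}{(1-s)^2}-\frac{1}{1-s},\qquad C_s^A=\operatorname{Cov}(\xi_A|Y_{A,s}).$$

By Proposition 5.1(c), $0\le C^A_s\le1$. Thus $Y_A$ is a function of $W^A$, with a Lipschitz constant on $[0,t]$ that does not depend on $A$.

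The entries of $C_s^A$ converge to those of $C_s=\operatorname{Cov}(\xi|Y_s)$, so $0\le C_s\le1$ on $\ell^2$. In fact the convergence is strong, in probability. On $A$ we have

$$C_s^A=E[C_s|Y_{A,s}]+D^A,\qquad D^A=\operatorname{Cov}\big(E[\xi_A|Y_s]\,\big|\,Y_{A,s}\big),\qquad0\le D^A\le1 .$$

For a basis vector $e_i$, the first term applied to $e_i$ converges by the martingale theorem in $\ell^2$. For the second, $|D^Ae_i|^2\le D^A_{ii}\to0$ in $L^1$.

The Malliavin derivative of $Y_{i,t}$ with respect to $W^A$ at time $s$ is the $i$-th row of the time-ordered exponential of $K^A$ on $[s,t]$. The operators $K^A$ are symmetric, uniformly bounded and strongly convergent. Expanding the exponential shows that these rows converge in $L^2(ds\otimes d\mathbb P;\ell^2)$.

Given $\epsilon>0$, there is therefore a finite set $B$ outside which the rows have squared norm at most $\epsilon$, for all large $A$. The Gaussian Poincaré inequality gives

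$$E\big(Y_{i,t}-\psi^A(W_B^A)\big)^2\le\epsilon,\qquad\psi^A(W^A_B)=E[Y_{i,t}|W_B^A].$$

The functions $\psi^A$ are uniformly Lipschitz in the supremum norm on $[0,t]$, and $W_B^A\to W_B$ in $L^2$ for that norm. So $Y_{i,t}$ is an $L^2$ limit of functions of $W|_{[0,t]}$. ∎

## 6. The self-consistency equation on a finite graph

We first show that the self-consistency equation of a network has a unique solution, with a stability bound that does not depend on the dimension. We then construct an approximate solution on $G_N$ and remove the cuts.

### 6.1 Stability

For an arbitrary finite network, let $\nu$ be the equilibrium law (2.8) of $\xi$. Let $\rho$ be a smooth positive probability density with $\int|\nabla\log\rho|^2\rho\,d\gamma<\infty$. Let $Q$ be the law of $(y,\sigma)$ under which $\sigma$ is uniform and independent of $\xi\sim\rho\gamma$. Define the *defect*

$$\mathsf d_i=\partial_i\log\rho(\xi)-b_i\Big(1-\sum_{k=\ell_i}^K\zeta_k\,\chi_i\,E_Q[\chi_i|\mathcal F_k]\Big). \tag{6.1}$$

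The equation $\mathsf d=0$ involves only $Q$ and its own conditional expectations.

**Theorem 6.1.** *For every finite network and every such $\rho$, we have $W_2^2(\rho\gamma,\nu)\le4E_Q|\mathsf d|^2$.*

*Proof.* Let $Y,u,W$ be given by (5.8) for $\rho\gamma$. The Föllmer drift of $\nu$ is Lipschitz, so we can drive its process $Y^*$ by the same $W$. Write $u^*$ for that drift and $\Delta=Y_1^*-Y_1$. Since $u$ is a martingale,

$$\begin{aligned}D(\nu\|\gamma)-D(\rho\gamma\|\gamma)&=\int_0^1E\Big[u_t\cdot(u_t^*-u_t)+\tfrac12|u_t^*-u_t|^2\Big]dt\\&\ge E\big[\nabla\log\rho(Y_1)\cdot\Delta\big]+\tfrac12E|\Delta|^2 .\end{aligned} \tag{6.2}$$

Let $\Lambda_k(y)$ be the right side of (P3) for the claim $H$, and put $a_{ik}(y)=E_Q[\chi_i|\mathcal F_k]$. Gauge invariance gives $\Lambda_k(y)=\Lambda_k(\xi)$ and $\chi_ia_{ik}(y)=a_{ik}(\xi)$.

Now apply (P3) at another point $y'$, using for the higher levels the conditional law of $Q$ at $y$. Since $H$ is linear in the Gaussian variables,

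$$\phi_k(y')\ge\Lambda_k(y)+\sum_{i:\,\ell_i\le k}b_i\,a_{ik}(y)\,(y_i'-y_i). \tag{6.3}$$

By (2.8),

$$\sum_k\zeta_kE\phi_k(Y_1^*)=E[b\cdot Y_1^*]-D(\nu\|\gamma).$$

Because $\sum_{k<j}\zeta_k=x_j$, the entropy terms in the $\Lambda_k$ telescope. The level-$0$ entropy that remains is nonnegative, so

$$\sum_k\zeta_kE\Lambda_k(Y_1)\ge E[b\cdot Y_1]-D(\rho\gamma\|\gamma).$$

Average (6.3) with $y=Y_1$, $y'=Y_1^*$ and weights $\zeta_k$. This gives

$$D(\nu\|\gamma)-D(\rho\gamma\|\gamma)\le E\sum_ib_i\Big(1-\sum_{k\ge\ell_i}\zeta_ka_{ik}(Y_1)\Big)\Delta_i .$$

Comparison with (6.2) yields $\frac12E|\Delta|^2\le-E[\mathsf d\cdot\Delta]$. Cauchy–Schwarz completes the proof. ∎

### 6.2 An approximate solution

Put the random environment of Section 5.1 on $G_N$. Root the graph at a uniform oriented edge. Identify its neighborhood with that of the tree by a uniform isomorphism, and set local functions to zero when the neighborhood is not a tree. All expectations below include these choices and $\omega$.

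We say that $X_N$ *approximates* $X\in L^2(\mathbb P)$ if, for every $\epsilon>0$, some bounded continuous local function $F$ satisfies $\|X-F\|_2\le\epsilon$ and $\limsup_N\|X_N-F\|_2\le\epsilon$.

**Proposition 6.2.** *There are densities $\rho_N$, depending on $\omega$, whose associated laws $Q_N$ converge locally to $\mathbb P$, with uniformly bounded coordinate moments of each order, and satisfy $E|\mathsf d|^2=o(N)$.*

*Proof.* **The logarithmic derivative.** Let $u^{(r)}_{i,t}$ be the conditional expectation of $u_{i,t}$ given $\omega$ and $W|_{[0,t]}$ within distance $r$ of the edge carrying $i$. By Lemma 5.2, $u^{(r)}\to u$ in $L^2$, coordinatewise.

By invariance, $u^{(r)}$ is a local rule. Apply it on $G_N$ to independent Brownian motions, with $r=r_N\to\infty$ slowly. The law $\nu_N'$ of $W_1+\int_0^1u_t^{(r_N)}dt$ then converges locally to that of $\xi$, jointly with $\omega$.

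Let $Y^N$ and $v$ be the Föllmer process and drift of $\nu_N'$, given $\omega$. Let $j_N(t)$ be $E|v_t|^2$ divided by the number of edges. On the tree, let $j(t)=E\sum_{i\in e}u_{i,t}^2$, where the sum runs over the variables of one edge $e$. The entropy inequality for drifts gives

$$\int_0^1j_N\le\int_0^1j .$$

On the other hand, for every bounded continuous local function $F$ of $(\omega,Y^N_t)$,

$$Ev_{i,t}^2\ge2E\Big[F\,\frac{Y^N_{i,1}-Y^N_{i,t}}{1-t}\Big]-EF^2 .$$

Passing to the limit and optimizing over $F$ gives $\liminf j_N(t)\ge j(t)$. Hence $j_N\to j$ in $L^1[0,1]$. We can therefore choose $t_N<1$, tending to $1$, with

$$j_N(t_N)\le E\sum_{i\in e}z_i^2+o(1).$$

Let $\rho_N\gamma$ be the law of $Y^N_{t_N}/\sqrt{t_N}$. It has the same local limit as $\nu_N'$. The density $\rho_N$ is smooth and positive, and $\nabla\log\rho_N=\sqrt{t_N}\,v_{t_N}$. Integration by parts gives

$$E[z_i^A\,\partial_i\log\rho_N]=E[\xi_iz_i^A-\partial_iz_i^A]\to E_{\mathbb P}[z_i^Az_i].$$

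Expanding the square, we obtain

$$\limsup_NE\sum_{i\in e}(\partial_i\log\rho_N-z_i^A)^2\le E_{\mathbb P}\sum_{i\in e}(z_i-z_i^A)^2. \tag{6.4}$$

So $\partial_i\log\rho_N$ approximates $z_i$.

**The conditional expectations.** Let $B$ be a finite set of Gaussian variables or spins near the root. Let $B'$ be the set of $i$ such that $\xi_i$ involves a variable of $B$. For large $A$, define $Q_N^A$ by resampling $\xi_{B'}$ from its conditional law under $\rho^A\gamma$.

The logarithm of this conditional density has a Lipschitz constant independent of $A$. A Gaussian measure perturbed in this way satisfies a logarithmic Sobolev inequality, with a constant that depends only on the Lipschitz constant and the dimension [1]. Thus (6.4) and Pinsker's inequality give

$$\lim_A\limsup_NE\|Q_N-Q_N^A\|_{\rm TV}=0. \tag{6.5}$$

Under $Q_N^A$, the conditional density of the variables in $B$, given all the others, is proportional to $\rho^A$. It is therefore the same as for the marginal of $\mathbb P$ on $A$.

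Now let $X_N=E_{Q_N}[\chi_i|\mathcal F_k]$. Along a subsequence, there is a bounded function $X$ on the tree such that $E[X_NF]\to E_{\mathbb P}[XF]$ for all bounded continuous local $F$.

If the variables of $B$ have levels above $k$, then $X_N$ does not depend on them. By (6.5) and martingale convergence,

$$E_{\mathbb P}[XF]=E_{\mathbb P}\big[X\,E_{\mathbb P}[F\,|\,\omega,\text{ all variables outside }B]\big].$$

So $X$ does not depend on them either.

The conditional densities of finite sets are positive. Hence, if $X$ is $\mathcal G_j$-measurable for some $j>k$, it is $\mathcal T_j$-measurable. By Proposition 5.1(b), it is then $\mathcal G_{j-1}$-measurable. Descending from $j=K+1$, we find that $X$ is $\mathcal G_k$-measurable.

Testing with $\mathcal G_k$-measurable $F$ identifies $X=E_{\mathbb P}[\chi_i|\mathcal G_k]$. Finally,

$$EX_N^2=E[X_N\chi_i]\to E_{\mathbb P}[X\chi_i]=E_{\mathbb P}X^2,$$

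so $X_N$ approximates $X$. By (5.7), both terms of (6.1) approximate $z_i$. Their difference therefore tends to zero in mean square. ∎

### 6.3 Proof of Theorem 1.1

By Theorem 6.1 and Proposition 6.2, the equilibrium law of the cut model on $G_N$ converges locally to $\mathbb P$. For the variables $\xi$ in a fixed ball, the convergence holds in $W_2$.

To remove the cuts, consider two networks on the same variables. Both contain the couplings of all edges of $G_N$, the attached networks, and the bonds leading to them.

- In the first, the bonds leading to the attached networks have strength zero. Its marginal on $G_N$ is the original model, by (P1).
- In the second, the original couplings of the cut edges have strength zero. It is the cut model, with an unused Gaussian variable on each cut edge.

The two Hamiltonians differ by at most $\beta\sum|y_i|$, summed over three level-$0$ variables per cut edge. The same bound holds for each $\phi_k$. By (2.2), the relative entropy of the second law with respect to the first is at most $6\beta$ per cut edge. By strong log-concavity, their squared $W_2$ distance is at most $12\beta$ per cut edge. This bound does not depend on the sizes of the attached networks.

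Consider the law of $(J_{uv}\sigma_u\sigma_v)$ in a ball of radius $r$ of the original model. We have shown that it is asymptotically within distance $C_r\sqrt{\beta\eta}$ of a law that does not depend on $(G_N)$. Since $\eta$ is arbitrarily small, it converges in $W_2$ to a limit that does not depend on $(G_N)$. The spins are uniform and independent of these variables. This proves part 2.

Let $p_N=N^{-1}E\log Z_N$. Its derivative is $c/2$ times the mean of $J_{uv}\sigma_u\sigma_v$ over edges, so $p_N'(\beta)$ has a limit $e(\beta)$. For two independent trials $\mu,\nu$ with spins $\sigma,\sigma'$, put

$$\mathsf e(\mu,\nu)=\partial_b\,\Sigma(bJ\sigma\sigma')\big|_{b=\beta}.$$

This function is affine in each trial and bounded by $1$. Let $\mu$ be as in Proposition 4.1, and let $\nu=\mathsf B(\mu)$. By (P1) and (P2), the mean of $J_{uv}\sigma_u\sigma_v$ on an uncut edge under $\mathbb P$ is $\mathsf e(\nu,\nu)$. By the same properties and (i),

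$$\partial_\beta\Phi_\beta(\mu)=c\,\mathsf e(\mu,\nu)-\frac c2\,\mathsf e(\mu,\mu)=\frac c2\,\mathsf e(\nu,\nu)+O(\eta)=e(\beta)+O(\sqrt\eta).$$

By (2.2), $\partial_\beta\Phi_\beta(\mu)$ is locally Lipschitz in $\beta$, uniformly over trials. Using (ii) and letting $\kappa\to0$, we get, for small $h$ of either sign,

$$p(\beta+h)\le p(\beta)+h\,e(\beta)+Ch^2 .$$

The function $p$ is Lipschitz, so $p'=e$ almost everywhere. Since $p_N(0)=p(0)=\log2$ and $|p_N'|\le c/2$, dominated convergence gives $p_N\to p$. The Gaussian Poincaré inequality bounds the variance of $N^{-1}\log Z_N$ by $c\beta^2/(2N)$. This proves part 1.

Part 3 follows from $0\le\beta^{-1}\log Z_N-\max_\sigma H_N\le N\beta^{-1}\log2$. ∎

## 7. Conclusions and outlooks

For Gaussian couplings, zero field, and degree three or even degree, the Bethe lattice spin glass has a free energy determined by the tree alone, and it is the Mézard–Parisi value. Random regular graphs, bipartite graphs of large girth and explicit algebraic constructions of large girth all share this value. They also share the ground state energy and the local law of couplings and spins.

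Three questions remain open.

- For odd $c\ge5$, the only missing ingredient is the sign in (3.2).
- Bimodal couplings are not covered, because the log-concavity of (2.8) and Theorem 6.1 use the Gaussian law.
- The proof gives no rate of convergence in terms of the girth.
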